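\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\title{Guarantees for Nonnegative Tensor Completion\\ via Three-Point Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bugg, Chen, and Aswani gave an algorithm that completes nonnegative tensors at the
information-theoretic rate and reaches tolerance $\varepsilon$ in $O(\log(1/\varepsilon))$
oracle calls. Their statistical bound is imported from a theorem of Lecu\'e, which rests on
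Talagrand's inequality, symmetrization, contraction, and peeling. This paper proves the whole
guarantee from first principles, and the only concentration result it needs is a Chernoff bound
for one fixed tensor. The main observation is that the gap between true and empirical risk is a
quadratic polynomial, so if it is large at one point of a convex body, then it is large on a
definite fraction of the volume. The proof has explicit constants, covers approximate minimizers,
and gives a slightly better rate.
\end{abstract}

\section{Introduction}

A tensor in $\mathbb{R}^{r_1\times\cdots\times r_p}$ has $\pi=\prod_i r_i$ entries, but a rank-1
tensor is described by only $\rho=\sum_i r_i$ numbers. Tensor completion aims at a sample size
governed by $\rho$. For nonnegative tensors, \citet{bugg} reach this goal by least squares over a
0-1 polytope. Their main result has two parts. With $n$ samples, the estimate satisfies an oracle
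inequality with remainder at most of order $\sqrt{\rho/n}+\log(1/\delta)/n$, and the remainder
decays like $1/n$ for large $n$ (their Proposition 4.1 and Corollary 4.3). Moreover, the estimate
can be computed to tolerance $\varepsilon$ with $O(\log(1/\varepsilon))$ calls to an integer
programming oracle (their Section 4.3).

\subsection{Past Approaches to the Guarantees}

\citet{bugg} obtain both parts by citation, as does the extension to general tensors by
\citet{chen}. The statistical part is the convex aggregation theorem of \citet{lecue}. Its proof
starts from the isomorphic method of \citet{bartlett}, which uses Talagrand's inequality, and it
finds the required fixed points by symmetrization, contraction, and peeling. For small dictionaries
these tools are applied to the whole convex hull, following \citet{koltchinskii}. For large
dictionaries they are applied to exponentially many segments, and Maurey's sampling argument
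\citep{pisier} is then used twice.

Later work on such bounds also controls the supremum of a random process. \citet{bellec} estimates
localized widths of convex hulls. \citet{kanade} replace Talagrand's inequality by an exponential
Efron--Stein inequality for offset processes. \citet{puchkin} get the rate $(d+\log(1/\delta))/n$
in dimension $d$ from symmetrization, peeling, chaining, and Talagrand's inequality. A plain union
bound over a net is much easier, but in this regime it loses a logarithm. A different way to remove
the logarithm is PAC-Bayesian localization \citep{audibert}, which combines several entropy
inequalities for priors that depend on the true risk.

The algorithmic part is the convergence theorem for Blended Conditional Gradients (BCG) of
\citet{braun}. That theorem in turn invokes the pyramidal width inequality of \citet{lacoste}.

\subsection{Contributions}

We prove both parts without using any of these results. A fixed tensor is very unlikely to have its
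risk misjudged by the sample. We show that if least squares fails, then the misjudged tensors fill
a fraction $3^{-\pi-1}$ of a fixed convex body, and they also meet a fixed finite set. Markov's
inequality then gives the rate $\min[\pi/n,\sqrt{\rho/n}]$, which implies the rate stated by
\citet{bugg} for every $n$ and $\delta$.

The step that replaces empirical process theory is the volume bound, which follows from
extrapolating a quadratic from three points on a line. We have not seen it used for this purpose,
although its ingredients are old. It is a crude form of the Remez inequality of \citet{brudnyi}.
Shrinking a convex body toward a point to compare volumes appears in \citet{blum}, and averaging a
pointwise bound over a distribution-dependent measure is the idea of PAC-Bayesian localization.
The finite set is Maurey's, used much as in \citet{lee}, \citet{nemirovski}, and
\citet{tsybakov}. For the algorithm we claim only a shorter presentation: we count steps as
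\citet{braun} do, and we replace pyramidal width by a direct version of a barycenter argument of
\citet{beck}. The hardness results and the Rademacher bound of \citet{bugg} play no role in their
guarantee, and we do not revisit them.

\section{Polytope of Nonnegative Tensors}

Entries are indexed by $x=(x_1,\ldots,x_p)\in\mathcal{R}=[r_1]\times\cdots\times[r_p]$. For
$\lambda>0$, let $\mathcal{B}_\lambda$ consist of the tensors
$\psi_x=\lambda\prod_{j=1}^p\theta^{(j)}_{x_j}$ with $\theta^{(j)}\in[0,1]^{r_j}$, and let
$\mathcal{S}_\lambda$ consist of those with $\theta^{(j)}\in\{0,1\}^{r_j}$. Then
$\#\mathcal{S}_\lambda\le 2^\rho$. The polytope $\C_\lambda=\conv(\mathcal{S}_\lambda)$ has
dimension $\pi$, because it contains $0$ and $\lambda$ times each coordinate tensor. The norm of
\citet{bugg} is $\|\psi\|_+=\inf\{\lambda>0:\psi\in\C_\lambda\}$. Since $\C_\lambda=\lambda\C_1$ is
closed, convex, and contains $0$, the constraint $\|\psi\|_+\le\lambda$ says exactly that
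$\psi\in\C_\lambda$. We write $\rank_+(\varphi)$ for the least number of nonnegative rank-1 tensors
that sum to $\varphi$.

\begin{proposition}\label{prop:rank}
We have $\conv(\mathcal{B}_\lambda)=\C_\lambda$. If $\rank_+(\varphi)=k\ge1$ and
$\|\varphi\|_{\max}\le\mu$, then $\varphi\in\C_{k\mu}$.
\end{proposition}

\begin{proof}
Given $\psi\in\mathcal{B}_\lambda$, replace the coordinates of its factors by independent Bernoulli
variables with the same means. The result is a random element of $\mathcal{S}_\lambda$ with mean
$\psi$. Thus $\mathcal{S}_\lambda\subseteq\mathcal{B}_\lambda\subseteq\C_\lambda$, which is the
first claim. By nonnegativity, each of the $k$ summands of $\varphi$ has largest entry at most
$\mu$. That entry is the product of the largest coordinates of the factors, so rescaling the
factors shows that the summand is in $\mathcal{B}_\mu$. Hence $\varphi/k\in\C_\mu$.
\end{proof}

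\section{Measures of Sampling Error}\label{sec:error}

Let $(x\langle i\rangle,y\langle i\rangle)$, $i\in[n]$, be independent copies of a random pair
$(x,y)\in\mathcal{R}\times\mathbb{R}$. The true and empirical risks are
\[
L(\psi)=\E(y-\psi_x)^2,\qquad
L_n(\psi)=\textstyle\frac1n\sum_{i=1}^n\big(y\langle i\rangle-\psi_{x\langle i\rangle}\big)^2 .
\]
In this section we choose units so that $|y|\le1$ almost surely and $\lambda\le1$. Fix a minimizer
$\psi^*$ of $L$ over $\C_\lambda$, and set
\[
\Delta(\psi)=L(\psi)-L(\psi^*),\qquad \Delta_n(\psi)=L_n(\psi)-L_n(\psi^*).
\]
Both are convex polynomials of degree at most two that vanish at $\psi^*$. Fix also a level
$\tau>0$. We call $\psi\in\C_\lambda$ \emph{misjudged} if
\[
|\Delta(\psi)-\Delta_n(\psi)|\ \ge\ \big(\Delta(\psi)+\tau\big)/16 .
\]

\subsection{Error at a Single Tensor}

We begin with the standard Chernoff bound for a convex model.

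\begin{proposition}\label{prop:one}
A fixed $\psi\in\C_\lambda$ is misjudged with probability at most $\beta:=2\exp(-n\tau/4096)$.
\end{proposition}

\begin{proof}
We have $\Delta(\psi)=\E(\psi_x-\psi^*_x)^2+2\E[(\psi^*_x-y)(\psi_x-\psi^*_x)]$. The last term is
the derivative of $L$ at its minimizer in a feasible direction, so it is nonnegative. The variable
$Z=(y-\psi_x)^2-(y-\psi^*_x)^2$ has mean $\Delta(\psi)$ and satisfies $|Z|\le4$ and
$|Z|\le4|\psi_x-\psi^*_x|$. Hence $\E Z^2\le16\Delta(\psi)$. Take $s=\pm1/256$. Since
$e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{sZ}\le\exp\big(s\Delta(\psi)+16s^2\Delta(\psi)\big),
\quad\text{and so}\quad
\E e^{ns(\Delta_n(\psi)-\Delta(\psi))}\le e^{n\Delta(\psi)/4096}.
\]
If $\psi$ is misjudged, then $ns(\Delta_n(\psi)-\Delta(\psi))\ge n(\Delta(\psi)+\tau)/4096$ for one
of the two signs. Apply Markov's inequality for each sign.
\end{proof}

\subsection{Error over the Polytope}

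The next result is the core of the paper. It passes from one tensor to all of them.

\begin{proposition}\label{prop:all}
Let $F$ be the event that some $u\in\C_\lambda$ has $\Delta(u)\ge\tau$ and
$\Delta_n(u)\le\tau/8$. Then
\[
\mathbb{P}(F)\le\beta\cdot\min\big[3^{\pi+1},\,2^{6\rho/\tau}\big].
\]
\end{proposition}

\begin{proof}
Since $\Delta\le4$ on $\C_\lambda$, we may assume $\tau\le4$. On $F$, slide $u$ toward $\psi^*$
until $\Delta(u)=\tau$. By convexity we still have $\Delta_n(u)\le\tau/8$.

\emph{First bound.} The convex set $\mathcal{K}=\{\psi\in\C_\lambda:\Delta(\psi)\le\tau\}$ does not
depend on the sample. It has positive volume, as it contains every point of $\C_\lambda$ near
$\psi^*$. Let $\mathcal{M}$ be the set of its misjudged points. Fubini's theorem and Proposition
\ref{prop:one} give $\E\vol(\mathcal{M})\le\beta\vol(\mathcal{K})$.

Suppose $F$ occurs. The polynomial $q=\Delta-\Delta_n$ has degree at most two, so its third
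differences vanish. Thus for every $v\in\mathcal{K}$,
\begin{equation}\label{eq:three}
\tfrac78\tau\ \le\ q(u)\ =\ 3\,q\big(\tfrac{2u+v}{3}\big)-3\,q\big(\tfrac{u+2v}{3}\big)+q(v).
\end{equation}
The three points on the right are in $\mathcal{K}$, and $|q|<\tau/8$ on
$\mathcal{K}\setminus\mathcal{M}$. So at least one of them is in $\mathcal{M}$. In other words,
$\mathcal{K}$ is covered by the dilations of $\mathcal{M}$ about $u$ with ratios $3$, $3/2$, and
$1$. Therefore $F$ implies $\vol(\mathcal{M})\ge3^{-\pi-1}\vol(\mathcal{K})$, and Markov's
inequality gives $\mathbb{P}(F)\le3^{\pi+1}\beta$.

\emph{Second bound.} Let $m=\lceil2/\tau\rceil\le6/\tau$. There are at most $2^{\rho m}$ averages
of $m$ elements of $\mathcal{S}_\lambda$, with repetition allowed. By a union bound, it is enough
to show that on $F$ one of them is misjudged. Fix a sample in $F$, and let $g$ be the average of
$m$ independent draws from a distribution on $\mathcal{S}_\lambda$ with mean $u$. Each entry of $g$
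has variance at most $1/m\le\tau/2$, so
\[
\E_g\Delta(g)\ge\Delta(u)=\tau,\qquad
\E_g\Delta_n(g)\le\Delta_n(u)+\tau/2\le\tfrac58\tau .
\]
If $g$ were never misjudged, then $\Delta_n(g)\ge(15\Delta(g)-\tau)/16$ would give
$\E_g\Delta_n(g)\ge\frac78\tau$, a contradiction.
\end{proof}

\section{Tensor Completion}

We now drop the normalization. Assume $|y|\le b$ almost surely, let $\lambda>0$, and put
$B=\max[b,\lambda]$. The estimate of \citet{bugg} is
\begin{equation}\label{eq:erm}
\widehat\psi\in\arg\min\{L_n(\psi):\|\psi\|_+\le\lambda\}.
\end{equation}
We say $\psi\in\C_\lambda$ is \emph{$\varepsilon$-optimal} if
$L_n(\psi)\le L_n(\widehat\psi)+\varepsilon$.

\subsection{Statistical Guarantees}

Our rate $\xi_n$ and the rate $\zeta_n$ of \citet{bugg} are
\[
\xi_n=\min\Big[\frac{\pi}{n},\sqrt{\frac{\rho}{n}}\Big],\qquad
\zeta_n=\begin{cases}2^\rho/n,&\text{if }2^\rho\le\sqrt n,\\[2pt]
\sqrt{\frac1n\log\big(e2^\rho/\sqrt n\big)},&\text{if }2^\rho>\sqrt n.\end{cases}
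\]
Their Proposition 4.1, with $c_0=2^{15}$, follows from the case $\varepsilon=0$ of the next
theorem.

\begin{theorem}\label{thm:stat}
Let $\delta>0$ and $\varepsilon\ge0$. With probability at least $1-2\delta$, every
$\varepsilon$-optimal $\psi$ satisfies
\begin{equation}\label{eq:oracle}
L(\psi)\le\min_{\varphi\in\C_\lambda}L(\varphi)
+\max\Big[8\varepsilon,\ 2^{14}B^2\xi_n,\ 2^{14}B^2\,\frac{\log(1/\delta)}{n}\Big].
\end{equation}
Furthermore, $\xi_n\le2\zeta_n$.
\end{theorem}

\begin{proof}
Rescale so that $B=1$, and let $\tau$ be the maximum in \eqref{eq:oracle}. An $\varepsilon$-optimal
$\psi$ has $\Delta_n(\psi)\le\varepsilon\le\tau/8$, so \eqref{eq:oracle} can fail only on $F$. The
minimum in Proposition \ref{prop:all} is at most $e^{3n\xi_n}$: if $\xi_n=\pi/n$ use
$3^{\pi+1}\le e^{3\pi}$, and otherwise use $6\rho/\tau\le\rho/\xi_n=n\xi_n$. Since
$n\tau/4096\ge3n\xi_n+\log(1/\delta)$, we get $\mathbb{P}(F)\le2\delta$.

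To compare the rates, note that $\log r\le r/e$ gives $\pi\le e^{\rho/e}\le2^\rho$. If
$\pi\le\sqrt n$, then $\pi/n\le\min[2^\rho/n,1/\sqrt n]\le\zeta_n$. If $\pi>\sqrt n$, then
$\log(2^\rho/\sqrt n)>(\log2-1/e)\rho>\rho/4$, and so $\sqrt{\rho/n}\le2\zeta_n$.
\end{proof}

Specializing to a low-rank tensor observed with bounded noise gives their Corollary 4.3.

\begin{cor}\label{cor:rank}
Let $\rank_+(\varphi)=k\ge1$, $\|\varphi\|_{\max}\le\mu$, and $|y-\varphi_x|\le\eta$ almost surely.
Take $\lambda=k\mu$, or any $\lambda$ between $\|\varphi\|_+$ and $k\mu$. Then with probability at
least $1-2\delta$,
\[
L(\widehat\psi)\le\eta^2+2^{15}(k\mu+\eta)^2\max\Big[\zeta_n,\frac{\log(1/\delta)}{n}\Big].
\]
\end{cor}

\begin{proof}
Proposition \ref{prop:rank} gives $\|\varphi\|_+\le k\mu$, and so $\varphi\in\C_\lambda$. Apply
Theorem \ref{thm:stat} with $b=\mu+\eta$, noting that $L(\varphi)\le\eta^2$ and $B\le k\mu+\eta$.
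\end{proof}

\begin{rem}
Section \ref{sec:error} applies equally to the convex hull of any $M$ functions bounded by $1$, and
it then proves the general theorem of \citet{lecue}. Let $\zeta$ be $\zeta_n$ with $M$ in place of
$2^\rho$, and let $\tau\ge2^{14}\zeta$. As above, we need $\mathbb{P}(F)\le e^{3n\zeta}\beta$. If
$M\le\sqrt n$, then measuring volume in the affine hull gives the factor $3^M\le e^{3n\zeta}$. If
$M>\sqrt n$, put $\ell=n\zeta^2\ge1$ and count the averages as multisets. Since
$m\le6/\tau\le1/\zeta$, their number is at most
$(e+eM/m)^m\le(e+eM\zeta)^{1/\zeta}=(e+e^\ell\sqrt\ell)^{1/\zeta}\le e^{2\ell/\zeta}=e^{2n\zeta}$.
\end{rem}

\subsection{Numerical Computation}

The objective depends only on the entries in the set $U$ of observed indices. Let $V$ and $P$ be
the projections of $\mathcal{S}_\lambda$ and $\C_\lambda$ to $\mathbb{R}^U$. Storing the binary
factors of each vertex lifts a convex combination of points of $V$ back to $\C_\lambda$, so we use
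the same letter for a tensor and its projection. The polytope $P$ is full-dimensional. It has
diameter at most $\lambda$ in the norm given by $\|h\|_n^2=\frac1n\sum_ih_{x\langle i\rangle}^2$,
and
\begin{equation}\label{eq:taylor}
L_n(\psi+h)=L_n(\psi)+\langle c,h\rangle+\|h\|_n^2,\qquad\text{where } c=\nabla L_n(\psi).
\end{equation}

Fix $K\ge1$. Given $\psi\in P$ and $\Phi>0$, the \emph{weak separation oracle} either returns
$\varphi\in V$ with $\langle c,\psi-\varphi\rangle\ge\Phi/K$, or certifies that
$\langle c,\psi-\varphi\rangle\le\Phi$ for all $\varphi\in P$. One integer linear program can do
this, because for binary $\theta$ the constraints $0\le\varphi_x\le\lambda\theta^{(j)}_{x_j}$,
$j\in[p]$, and $\varphi_x\ge\lambda(1-p+\sum_j\theta^{(j)}_{x_j})$ are equivalent to
$\varphi_x=\lambda\prod_j\theta^{(j)}_{x_j}$.

The BCG algorithm \citep[Algorithm 1]{braun} maintains a set $A\subseteq V$, a point
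$\psi\in\conv(A)$, and a number $\Phi$. It starts at some $\psi\in V$ with $A=\{\psi\}$, and one
linear optimization sets $\Phi$ to
$\Phi_0=\frac12\max_{\varphi\in P}\langle c,\psi-\varphi\rangle\le2B^2$. If $\Phi_0=0$, then $\psi$
is already optimal. Otherwise it repeats the following.
\begin{enumerate}
\item If $\langle c,a-a'\rangle\ge\Phi$ for some $a,a'\in A$, it moves within $\conv(A)$ without
enlarging $A$. The move is required to be either a \emph{drop step}, which shrinks $A$ and does not
raise $L_n$, or a \emph{descent step}, which lowers $L_n$ by at least $\Phi^2/\Lambda$ for a fixed
constant $\Lambda$. (Remark \ref{rem:local} checks this for the usual implementation.)
\item Otherwise it calls the oracle. If the oracle certifies, it halves $\Phi$. If the oracle
returns $\varphi$, it takes a \emph{Frank--Wolfe step}: it minimizes $L_n$ on $[\psi,\varphi]$ and
replaces $A$ by a minimal subset of $A\cup\{\varphi\}$ whose hull contains the new point.
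\end{enumerate}

Consider the $\|\cdot\|_n$-distances from barycenters of nonempty subsets of $V$ to facet
hyperplanes of $P$. There are finitely many, and we let $\gamma\in(0,\lambda]$ be the smallest
positive one.

\begin{proposition}\label{prop:gap}
Let $\psi\in\conv(A)$ with $A\subseteq V$. Suppose $\langle c,a-a'\rangle\le\Phi$ for all
$a,a'\in A$ and $\langle c,\psi-\varphi\rangle\le\Phi$ for all $\varphi\in P$. Then
$L_n(\psi)-L_n(\widehat\psi)\le\min[\Phi,\Phi^2/\gamma^2]$.
\end{proposition}

\begin{proof}
Let $h=\widehat\psi-\psi$, which we may assume is nonzero. By \eqref{eq:taylor}, the gap equals
$-\langle c,h\rangle-\|h\|_n^2$, which is at most $\Phi$. Let $z$ be the barycenter of $A$ and
$z'=z+\gamma h/\|h\|_n$. A facet inequality that is tight at $z$ is tight on all of $A$, hence at
$\psi$, so moving in the direction $h$ preserves it. Every other facet hyperplane is at distance at
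least $\gamma$ from $z$. Thus $z'\in P$, and
\[
-\gamma\langle c,h\rangle/\|h\|_n=\langle c,z-\psi\rangle+\langle c,\psi-z'\rangle\le2\Phi .
\]
The gap is therefore at most $2\Phi\|h\|_n/\gamma-\|h\|_n^2\le\Phi^2/\gamma^2$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $0<\varepsilon<4B^2$ and $J=\lceil\log_2(4B^2/\varepsilon)\rceil$. The BCG algorithm reaches an
$\varepsilon$-optimal tensor after at most $(1+16K^2\lambda^2/\gamma^2)J$ oracle calls and at most
$(4\Lambda+16K^2\lambda^2)J/\gamma^2$ other steps.
\end{theorem}

\begin{proof}
Divide the run into phases on which $\Phi$ is constant. When a phase begins, the hypotheses of
Proposition \ref{prop:gap} hold with $2\Phi$ in place of $\Phi$, either by initialization or
because the oracle has just certified. So the gap is then at most $\min[2\Phi,4\Phi^2/\gamma^2]$.
In particular, it is at most $\varepsilon$ after $J$ phases.

No step raises $L_n$. By \eqref{eq:taylor} with $h=t(\varphi-\psi)$ and
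$t=\min[1,\Phi/(2K\lambda^2)]$, a Frank--Wolfe step lowers it by at least
\[
t\Phi/K-t^2\lambda^2\ \ge\ \min\big[\Phi/(2K),\ \Phi^2/(4K^2\lambda^2)\big].
\]
Hence a phase has at most $\max[4K,16K^2\lambda^2/\gamma^2]=16K^2\lambda^2/\gamma^2$ Frank--Wolfe
steps, at most $4\Lambda/\gamma^2$ descent steps, and one certifying call. Only Frank--Wolfe steps
enlarge $A$, each by at most one point, so over the whole run they are at least as numerous as the
drop steps.
\end{proof}

Take $\varepsilon=B^2/n$, which is at most $B^2\xi_n$. Then the term $8\varepsilon$ in
\eqref{eq:oracle} is redundant, so the tensor that the algorithm returns obeys the same bounds as
$\widehat\psi$ in Theorem \ref{thm:stat} and Corollary \ref{cor:rank}. This completes the proof of
the main result of \citet{bugg}.

\begin{rem}\label{rem:local}
The simplex gradient step of \citet[Algorithm 2]{braun} meets the requirement in item 1 with
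$\Lambda=8(n+1)\lambda^2$. Let $d\in\mathbb{R}^A$ be the vector $(\langle c,a\rangle)_{a\in A}$
minus its mean, so that $\|d\|_2^2\ge\Phi^2/2$. The step subtracts $td$ from the weights of $\psi$.
Minimality gives $\#A\le n+1$, so by \eqref{eq:taylor} and Cauchy--Schwarz this lowers $L_n$ by at
least $t\|d\|_2^2(1-t(n+1)\lambda^2)$. If $L_n$ has not risen at the largest feasible $t$, then a
vertex is dropped. Otherwise that $t$ exceeds $1/((n+1)\lambda^2)$, and line search gains at least
$\|d\|_2^2/(4(n+1)\lambda^2)\ge\Phi^2/\Lambda$.
\end{rem}

\section{Conclusion}

The statistical guarantee for nonnegative tensor completion follows from a scalar Chernoff bound,
the identity \eqref{eq:three}, and one use of Maurey's sampling argument. Linear convergence
follows from moving the barycenter of the active set and counting steps. Two limitations of the
original result remain. The bound in Corollary \ref{cor:rank} is quadratic in $k$, so it matches
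the information-theoretic rate only for bounded rank. Also, like the pyramidal width, the constant
$\gamma$ depends on the observed indices and may be very small.

\end{document}
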